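\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algpseudocode}
\usepackage[title]{appendix}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\I}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gb}{\bar G}
\newcommand{\tY}{\tilde Y}
\newcommand{\CS}{\hat{\mathcal C}_n}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{An Identification Threshold and Optimal Rates for Instrumental Variable Accelerated Failure Time Models under Heavy Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-stage least squares needs no model for the way an exposure depends on instruments and unmeasured confounders. Its extensions to the accelerated failure time (AFT) model keep this property only under support conditions, such as light censoring or a bounded exposure. This paper determines what can be learned without them. We replace the unbiased synthetic outcome by two synthetic variables that bracket the residual distribution. They give a confidence set that is valid for every sample size, censoring distribution and instrument strength. We bound its local radius by an explicit functional of the data distribution, and prove a lower bound for all valid confidence sets that holds even if the censoring distribution and the first stage are known. Under finite follow-up, both bounds are governed by one tail index $\kappa$. If $\kappa<1$, the causal effect is not identified. If $\kappa>1$, it is locally identified, and the optimal rate is $n^{-(\kappa-1)/(2\kappa-1)+o(1)}$, which our set attains without knowing $\kappa$. For normal errors and bounded instruments, identification is lost once the absolute effect times the first-stage standard deviation exceeds the outcome error standard deviation, however long the follow-up. In that design we also find the optimal exponent for all log-normal and lighter-tailed censoring distributions.
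\end{abstract}

\textbf{keywords}: artificial censoring, heavy censoring, instrumental variable (IV) analysis, irregular identification, optimal rates, synthetic variables.

\section{Introduction}

Instrumental variable (IV) methods estimate causal effects in the presence of unmeasured confounding and measurement error. Much of the appeal of two-stage least squares (TSLS) is that its first stage is only a working model. For survival outcomes, the natural counterpart of the linear IV model is the structural accelerated failure time (AFT) model of \citet{RT91}. In it, the log event time is linear in the exposure and the error is independent of the instruments.

Two lines of work handle censoring in this model without restricting the first stage. The first reconstructs the uncensored data by weighting. It includes the rank estimator of \citet{HYO19}, the augmented estimators of \citet{Bu25,Bu26}, and the censored TSLS (cTSLS) estimator of \citet{ZZZL25}, which uses the synthetic variable of \citet{Leu87}. Such reconstruction requires follow-up to cover the event times. The second line uses artificial censoring \citep{RT91,JYF12}, which keeps only those residuals that would be observable at every exposure level. This requires a bounded linear predictor. Related support conditions appear in the work on censored regression with endogeneity \citep{HT03,HH04,KT09,BTV23}. Control function methods avoid both requirements, but do so by modeling the first stage jointly with the outcome error \citep{BP07,CFK15}.

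A cohort with a continuous exposure and limited follow-up may meet neither requirement. In the UK Biobank analysis of \citet{ZZZL25}, 89\% of subjects are censored, and those authors name heavy censoring and weak instruments as limitations of cTSLS. For fixed censoring points, \citet{CKR23} characterize identified sets and show that IV models of this kind can be partially or point identifying. To our knowledge, the attainable precision outside the support conditions has not been determined.

This paper addresses that question. Theorem~\ref{thm:upper} gives a confidence set with finite-sample coverage and bounds its radius. Theorem~\ref{thm:lower} gives a lower bound at each smooth data distribution, for every censoring distribution. Theorems~\ref{thm:finite} and~\ref{thm:normal} show that the bounds agree under finite follow-up and under normal errors, and locate the point at which identification fails. For example, take the normal error distribution simulated by \citet{ZZZL25}, with bounded instruments and any finite follow-up. At their effect size $\beta_1=1$, the optimal rate is $n^{-1/3+o(1)}$. For $\beta_1>\sqrt2$, the effect is not identified.

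Several ingredients have precedents. Bracketing a censored residual by observable events appears in \citet{KT09} and \citet{CKR23}. Variance-weighted tests of many moment inequalities are known to adapt to unknown rates \citep{Arm14}, and slow rates are familiar when identification comes from a tail \citep{AS98,KT10}. We use the two-point argument for confidence sets \citep{Low97} and the density envelope behind the instrumental inequality \citep{Pearl95,Kit21}. The main new step is the construction in Theorem~\ref{thm:lower}. It restores exact independence between residual and instrument at a false coefficient by moving event times that are unlikely to be observed.

Section~\ref{sec:method} presents the confidence set and the two general bounds. Section~\ref{sec:finite} treats finite follow-up, Section~\ref{sec:normal} treats normal errors, and Section~\ref{sec:disc} discusses limitations. Proofs are in the appendices.

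\section{Method}\label{sec:method}

\subsection{Notation and preliminaries}

\subsubsection{Model and Assumptions}

Let $Y$ be the log event time. Let $X\in\mathbb R^d$ contain the exposure, as its first coordinate, and any observed confounders. Let $Z$ contain the instruments and the same confounders. The IV--AFT model is
\begin{equation}\label{eq:model}
Y=\beta^\top X+\eps,\qquad \eps\ \text{is independent of}\ Z .
\end{equation}
The error absorbs the intercept, the unmeasured confounders and any classical measurement error in the exposure. Write $\mathcal P(b)$ for the set of laws of $(Y,X,Z)$ under which $Y$ has no atoms and $Y-b^\top X$ is independent of $Z$. The true law is $P\in\mathcal P(\beta)$.

The log censoring time $C$ is real valued and independent of $(Y,X,Z)$. Its survival function $\Gb(t)=P(C\ge t)$ is unknown and arbitrary. We observe $n$ independent copies of $(\tY,\delta,X,Z)$, where $\tY=Y\wedge C$ and $\delta=\I(Y\le C)$. Sample averages are denoted by $\Pn$.

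Fix a partition $\mathcal Z_1,\dots,\mathcal Z_J$ of the range of $Z$, with $I_j=\I(Z\in\mathcal Z_j)$ and $\pi_j=\E I_j>0$. Let $F$ be the distribution function of $\eps$, and $e_1$ its median. Coverage will need no further assumptions. Rates are evaluated at laws that satisfy the following conditions.

\begin{itemize}
\item[(C1)] \emph{Smoothness.} The error has a positive conditional density $p(u\mid x,z)$ that is continuously differentiable in $u$. For some $A_0<\infty$ and $a\in(0,1]$, the variable
\[
\Lambda=1+|\eps|+\|X\|+|\partial_u\log p(\eps\mid X,Z)|
\]
satisfies $P(\Lambda>s\mid Z)\le A_0\exp(-s^a)$ almost surely for all $s\ge0$.
\item[(C2)] \emph{Relevance.} Let $g_j(e)=\E\{Xp(e\mid X,Z)\mid Z\in\mathcal Z_j\}$. For some $c_0>0$,
\[
\max_{j,k}h^\top\{g_j(e)-g_k(e)\}\ge c_0\|h\|F(e)\qquad\text{for all }h\in\mathbb R^d,\ e\le e_1 .
\]
\end{itemize}
Under (C1) we write $f$ for the density of $\eps$ and set $K=2+4/a$.

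The leading example is the \emph{location design}
\begin{equation}\label{eq:location}
X=\mu(Z)+(\xi,0,\dots,0)^\top,\qquad \mu\ \text{bounded},\qquad(\xi,\eps)\ \text{independent of}\ Z .
\end{equation}
Here $g_j(e)-g_k(e)$ is $f(e)$ times the difference of two cell means of $X$. Thus (C2) holds if $f$ is log-concave and the cell means affinely span $\mathbb R^d$, which is the TSLS rank condition.

Even when the data follow \eqref{eq:location}, we require validity under \eqref{eq:model} alone. The structural equations of \citet{ZZZL25} include joint independence of the two errors from the instruments, but their estimating equations do not use it. If it is imposed with linear $\mu$, the reduced form is an ordinary AFT model in $Z$, and rank methods apply under finite follow-up \citep{Tsi90}. Our results measure how much then rests on that extra assumption.

\subsubsection{Where the Existing Methods Break Down}

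Suppose that follow-up ends at log time $\tau$. The Leurgans variable then has conditional mean $Y\wedge\tau$, so cTSLS fits the wrong outcome. Artificial censoring uses only residuals below $\tau-\sup\beta^\top X$. If the exposure is normal and $\beta_1\neq0$, it discards every event.

To see what information remains, fix a residual level $e$. Whether $\eps\le e$ becomes known at time
\[
T_e=Y\wedge(e+\beta^\top X)=\beta^\top X+\eps\wedge e .
\]
We call a subject with $T_e\ge t$ \emph{unresolved} at time $t$. Artificial censoring insists on a level $e$ at which nobody remains unresolved. We allow unresolved subjects and account for their number.

\subsection{Inference with Bracketing Synthetic Variables}

\subsubsection{The Confidence Set}

For a candidate $b$, a level $e$ and a horizon $t$ with $\Gb(t)>0$, define
\begin{equation}\label{eq:LU}
L=\frac{\delta\,\I(\tY<t,\ \tY-b^\top X\le e)}{\Gb(\tY)},\qquad
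U=L+\frac{\I(\tY\ge t,\ t-b^\top X\le e)}{\Gb(t)} .
\end{equation}
Given $(Y,X,Z)$, the mean of $L$ is $\I(Y<t,\,Y-b^\top X\le e)$ and the mean of $U-L$ is $\I(Y\ge t,\,t-b^\top X\le e)$. Hence
\[
\E(L\mid Y,X,Z)\le\I(Y-b^\top X\le e)\le\E(U\mid Y,X,Z).
\]
Put $F_{b,j}(e)=P(Y-b^\top X\le e\mid Z\in\mathcal Z_j)$ and $\Psi_{jk}(b,e,t)=\pi_k\E(LI_j)-\pi_j\E(UI_k)$. For $j\ne k$,
\begin{equation}\label{eq:bracket}
\Psi_{jk}\le\pi_j\pi_k\{F_{b,j}(e)-F_{b,k}(e)\}\le\Psi_{jk}+\E(U-L).
\end{equation}
In particular, $\Psi_{jk}(\beta,e,t)\le0$. In the manner of \citet{AR49}, we keep each $b$ at which these inequalities are not rejected. Let
\[
\ell=1+\log n,\qquad \gamma^2=\frac4n\log\{8(J+1)(2n+1)^{d+5}\},
\]
and call $t$ \emph{admissible} if $\Pn(\tY\ge t)\ge100\gamma^2$. Algorithm~\ref{alg} defines the confidence set $\CS$.

\begin{algorithm}[ht]
\caption{Deciding whether $b\in\CS$}\label{alg}
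\begin{algorithmic}[1]
\State Compute $\hat\pi_j=\Pn I_j$ and the Kaplan--Meier estimator of $\Gb$.
\For{each level $e$, admissible horizon $t$ and pair $j\neq k$}
\State Form $\hat L$ and $\hat U$ by inserting the Kaplan--Meier estimator in \eqref{eq:LU}.
\State Set $\hat\Psi_{jk}=\hat\pi_k\Pn(\hat LI_j)-\hat\pi_j\Pn(\hat UI_k)$.
\State Set $\hat R=53\gamma(\ell\,\Pn\hat U^2)^{1/2}+9\gamma^2/\hat{\Gb}(t)$.
\State If $\hat\Psi_{jk}>\hat R$, reject $b$.
\EndFor
\State \textbf{Output:} $b\in\CS$ if it was never rejected.
\end{algorithmic}
\end{algorithm}

By monotonicity, it suffices to let $t$ run over the observed times and $e$ over the uncensored residuals.

\subsubsection{Coverage and Radius}

\begin{lemma}\label{lem}
There is an event $\Omega_n$ of probability at least $1-1/n$ on which $\Gb(t)>0$ and $|\hat\Psi_{jk}-\Psi_{jk}|\le\hat R$ for all $b,e,j,k$ and all admissible $t$.
\end{lemma}

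The proof is in Appendix~\ref{app:lem}. To describe the radius of $\CS$, let $q_{e,t}(u,z)=P(T_e\ge t\mid\eps=u,Z=z)$ and
\begin{gather*}
B(e,t)=P(T_e\ge t),\qquad B_*(e,t)=\int\essinf_zq_{e,t}(u,z)\,dF(u),\\
V(e,t)=\E\{\I(\eps\le e,\ Y<t)/\Gb(Y)\}.
\end{gather*}
Thus $B$ is the unresolved fraction, $B_*\le B$ is the part of it common to all values of $Z$, and $V=\E L^2$ at $b=\beta$. With infima over $e\le e_1$ and over $t$ such that $\Gb(t)>0$, define
\begin{align}
\rho_n^+&=\inf_{e,t}\frac1{F(e)}\left[\sqrt{\frac{F(e)}n}+B(e,t)+\frac1{n\Gb(t)}+\sqrt{\frac{V(e,t)}n}\right],\label{eq:rhoplus}\\
\rho_n^-&=\inf_{e,t}\frac1{F(e)}\left[\sqrt{\frac{F(e)}n}+B_*(e,t)+\frac1{n\Gb(t)}\right].\label{eq:rhominus}
\end{align}

\begin{theorem}\label{thm:upper}
\leavevmode
\begin{itemize}
\item[(a)] For every $n$, $\beta$, $P\in\mathcal P(\beta)$ and $\Gb$, we have $P(\beta\in\CS)\ge1-1/n$.
\item[(b)] Assume (C1), (C2) and $\rho_n^+(\log n)^K\to0$. There are constants $C_0,r_0>0$ such that, for large $n$ and on $\Omega_n$, every $b\in\CS$ with $\|b-\beta\|\le r_0$ satisfies
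\[
\|b-\beta\|\le C_0(\log n)^2\rho_n^+ .
\]
\item[(c)] In (b), the ball of radius $r_0$ may be replaced by any compact set on which every $b\ne\beta$ has $\Psi_{jk}(b,e,t)>0$ for some $j,k,e,t$. Every compact set qualifies if $\Gb>0$ everywhere and the cell means of $X$ affinely span $\mathbb R^d$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Part (a) allows weak or irrelevant instruments and does not require $\beta$ to be identified.

\subsubsection{A Lower Bound for Every Procedure}

\begin{theorem}\label{thm:lower}
Assume (C1), and let $\Gb$ be arbitrary. Let $b_n$ be any sequence with
\[
\|b_n-\beta\|\le(\rho_n^-\wedge1)(\log n)^{-K}.
\]
There are laws $Q_n\in\mathcal P(b_n)$, with the same distribution of $(X,Z)$ as $P$, such that the total variation distance between the laws of the observed sample under $(P,\Gb)$ and $(Q_n,\Gb)$ tends to zero. This remains true if $C$ is recorded for every subject.
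\end{theorem}

The proof is in Appendix~\ref{app:lower}. It follows that any confidence set with coverage $1-\alpha$ over model \eqref{eq:model} contains $b_n$ with $P$-probability at least $1-\alpha-o(1)$. Also, no estimator has error below $\|b_n-\beta\|/2$ with limiting probability above $1/2$ under both laws. Knowing $\Gb$ and the law of $(X,Z)$ does not help. In particular, if the first stage is linear with independent normal errors under $P$, it is exactly so under $Q_n$.

When $\rho_n^+$ and $\rho_n^-$ are both $n^{-r+o(1)}$, we call $r$ the \emph{optimal exponent}. If $r>0$ and (C1)--(C2) hold, then $\CS$ has local radius $n^{-r+o(1)}$, and no valid confidence set has a better exponent. If $r=0$, no valid confidence set shrinks at a polynomial rate.

\section{Finite follow-up}\label{sec:finite}

Suppose that the upper endpoint $\tau$ of $C$ is finite. Staggered entry and dropout before $\tau$ are allowed. We say that the design has \emph{tail index} $\kappa\in[0,\infty]$ if, for some $t_0$ with $\Gb(t_0)>0$,
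\begin{equation}\label{eq:kappa}
\lim_{e\to-\infty}\frac{\log B(e,t_0)}{\log F(e)}=\lim_{e\to-\infty}\frac{\log B_*(e,\tau)}{\log F(e)}=\kappa ,
\end{equation}
where $\log0=-\infty$. The index compares the upper tail of $\beta^\top X$ among survivors with the lower tail of the error.

\begin{theorem}\label{thm:finite}
Assume (C1), (C2) and $\tau<\infty$.
\begin{itemize}
\item[(a)] If $\kappa<1$, then $\beta$ is not identified, even locally. Specifically, $\beta\neq0$, and for every sufficiently small $\theta>0$ some law in $\mathcal P((1+\theta)\beta)$ gives exactly the same distribution of the observed data as $P$.
\item[(b)] If $\kappa\ge1$, the optimal exponent is
\[
r=\frac{\kappa-1}{2\kappa-1},
\]
read as $1/2$ when $\kappa=\infty$. If $\kappa>1$, then $\beta$ is locally identified.
\item[(c)] Whether or not \eqref{eq:kappa} holds, suppose that $P(C=\tau)>0$ and that $B_*(e,\tau)\ge cB(e,\tau)$ for some $c>0$ and all $e\le e_1$. Then $\rho_n^+/\rho_n^-$ is bounded.
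\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:finite}. In case (c), the bounds of Theorems~\ref{thm:upper} and~\ref{thm:lower} differ only by a power of $\log n$.

As a first example, take the location design with normal $\xi$ and an error whose lower tail is exponential, as in Weibull and log-logistic models. Since $B(e,t_0)\le P(\beta^\top X\ge t_0-e)$, we have $\kappa=\infty$. The rate $n^{-1/2+o(1)}$ is therefore attained, although artificial censoring leaves no events.

\section{Example: Normal errors}\label{sec:normal}

Consider the location design \eqref{eq:location} with $(\xi,\eps)$ centered, nondegenerate and bivariate normal. Assume that $\beta_1\neq0$ and that the cell means of $X$ affinely span $\mathbb R^d$. Then (C1) and (C2) hold. Write
\[
S=\beta_1\xi,\qquad\sigma^2=\Var(\eps),\qquad v(\lambda)=\Var(S+\lambda\eps).
\]
Suppose that $-2t^{-2}\log\Gb(t)\to\sigma_c^{-2}$ as $t\to\infty$, where $0\le\sigma_c<\infty$. Log-normal censoring times have $\sigma_c^2=\Var(C)$. Finite follow-up and exponential or Weibull censoring times all have $\sigma_c=0$.

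\begin{theorem}\label{thm:normal}
The optimal exponent is
\begin{equation}\label{eq:r}
r=\max_{0\le x,y\le1}\min\left\{\frac{1-x^2}2,\ \ \mathcal I(x,y)-x^2,\ \ 1-x^2-y^2\right\},
\end{equation}
where $\mathcal I(x,y)=\max_{0\le\lambda\le1}\{\sigma_cy+(1-\lambda)\sigma x\}^2/v(\lambda)$. In particular:
\begin{itemize}
\item[(a)] $r=1/2$ if and only if $\sigma_c^2\ge\min_{0\le\lambda\le1}v(\lambda)$.
\item[(b)] If $\sigma_c=0$, put $\kappa=\mathcal I(1,0)$. Then $r=(\kappa-1)/(2\kappa-1)$ for $\kappa\ge1$, and $r=0$ otherwise. When $\Cov(S,S+\eps)\ge0$, we have $\kappa=\sigma^2/\Var(S)$.
\item[(c)] Under any finite follow-up, $\beta$ is locally identified if $\beta_1^2\Var(\xi)<\Var(\eps)$, and is not locally identified if $\beta_1^2\Var(\xi)>\Var(\eps)$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:normal}. The threshold in (c) does not involve the length of follow-up, the strength of the instruments or the correlation of the errors. Identification can thus fail with an arbitrarily small censoring rate.

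Table~\ref{tab} evaluates the theorem at the error distribution of Scenario~1 in \citet{ZZZL25}. Their simulations use log-normal censoring with $\sigma_c^2=\Var(Y)\ge v(1)$, which corresponds to the first row. By their variance formula, the Leurgans variable has infinite variance once $\sigma_c^2<v(1)\approx0.906$. The exponent $1/2$ persists down to $\min_\lambda v(\lambda)\approx0.412$.

\begin{table}[ht]
\centering
\caption{Optimal exponents for $\Var(\xi)=0.5$, $\Var(\eps)=1$ and correlation $-0.42$, with bounded instruments and confounders.}\label{tab}
\begin{tabular}{lll}
\toprule
Censoring time & Effect & Exponent $r$\\
\midrule
Log-normal, $\sigma_c^2\ge0.412$ & $\beta_1=1$ & $1/2$\\
Bounded, exponential or Weibull & $\beta_1=1$ & $1/3$\\
Bounded, exponential or Weibull & $0.6\le\beta_1\le\sqrt2$ & $(2-\beta_1^2)/(4-\beta_1^2)$\\
Exponential or Weibull & $\beta_1>\sqrt2$ & $0$\\
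Bounded & $\beta_1>\sqrt2$ & not identified\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

Without censoring, leaving the first stage unmodeled does not change the rate of convergence. Under heavy censoring it can cost a power of $n$, or identification itself. The cost depends on the tails of the exposure and the error, and the censoring rate does not reveal it. A method that reports root-$n$ precision where $r<1/2$ must rely on something beyond \eqref{eq:model}. No diagnostic of the first stage alone can check that addition, because our alternatives leave the law of $(X,Z)$ unchanged.

The results have limitations. First, the two general bounds are shown to agree in the settings of Sections~\ref{sec:finite} and~\ref{sec:normal}, and not at every law. The exponents leave factors $n^{o(1)}$ undetermined, and identification at $\kappa=1$ is left open. Second, optimality is relative to procedures valid over all of \eqref{eq:model}; the alternatives we construct need not satisfy (C1). Third, under finite follow-up the radius bound is local unless the condition of Theorem~\ref{thm:upper}(c) holds. Finally, the constants in Algorithm~\ref{alg} come from uniform deviation inequalities and are too conservative for routine use.

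Calibration by resampling is a natural next step. Two further problems are covariate-dependent censoring and unbounded instruments, whose extreme values carry additional information.

\section*{Appendices}
Throughout, $\lesssim$ denotes inequality up to a constant that does not depend on $n$, $b$, $e$ or $t$.

\begin{appendices}

\section{Proof of Lemma \ref{lem}}\label{app:lem}

\paragraph{Step 1: a uniform deviation bound.}
We use the relative Vapnik--Chervonenkis inequalities \citep[Theorem~5.1]{BBL05}. Suppose that a class of sets picks out at most $\mathsf S$ subsets of any $2n$ points. Then each of
\[
\sup_A\frac{PA-\Pn A}{\sqrt{PA}}\qquad\text{and}\qquad\sup_A\frac{\Pn A-PA}{\sqrt{\Pn A}}
\]
is at most $2\{\log(4\mathsf S/\alpha)/n\}^{1/2}$ with probability at least $1-\alpha$.

Let $\mathcal A$ consist of the intersections of the following four sets, any of which may be omitted: a cell $\{Z\in\mathcal Z_j\}$, the set $\{\delta=1\}$, an interval in $\tY$, and a half-space in $(\tY,X)$. Sauer's lemma gives $\mathsf S\le2(J+1)(2n+1)^{d+4}$. Take $\alpha=1/(2n)$. On an event $\Omega_n$ of probability at least $1-1/n$, we have $|\Pn A-PA|\le\gamma\max(\Pn A,PA)^{1/2}$ for all $A\in\mathcal A$. Hence $|\hat\pi_j-\pi_j|\le\gamma$ and
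\begin{equation}\label{eq:vc}
|\sqrt{\Pn A}-\sqrt{PA}|\le\gamma,\qquad|\Pn A-PA|\le\gamma\min(\Pn A,PA)^{1/2}+\gamma^2 .
\end{equation}
We remove from $\Omega_n$ the null event that an uncensored time ties with another observed time. The rest of the proof is deterministic.

\paragraph{Step 2: the Kaplan--Meier weights.}
Let $H(t)=P(\tY\ge t)$, $H_n(t)=\Pn(\tY\ge t)$, $\omega=1/\Gb$ and $\hat\omega=1/\hat{\Gb}$. Fix an admissible $t$. For $s\le t$ put $x_s=\gamma H_n(s)^{-1/2}\le0.1$. By \eqref{eq:vc}, $|\{H(s)/H_n(s)\}^{1/2}-1|\le x_s$. Thus $\Gb(t)\ge H(t)>0$ and
\[
|\log\{H_n(s)/H(s)\}|\le2.2x_s,\qquad|H_n(s)/H(s)-1|\le2.4x_s .
\]
Since $Y$ has no atoms, $\omega(t)=\exp\{-\Gamma(t)\}/H(t)$, where $\Gamma(t)=\E\{\delta\I(\tY<t)/H(\tY)\}$. Similarly, $\hat\omega(t)=\hat S(t)/H_n(t)$, where $\hat S(t)$ is the Kaplan--Meier estimator of $P(Y\ge t)$. Let $\hat\Gamma(t)=\Pn\{\delta\I(\tY<t)/H_n(\tY)\}$. Then
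\[
\hat\Gamma(t)-\Gamma(t)=(\Pn-P)\frac{\delta\I(\tY<t)}{H(\tY)}+\Pn\left[\delta\I(\tY<t)\left\{\frac1{H_n(\tY)}-\frac1{H(\tY)}\right\}\right].
\]
The first term equals $\int_0^{1/H(t)}(\Pn-P)A_v\,dv$, where $A_v=\{\delta=1,\tY<t,H(\tY)<1/v\}\in\mathcal A$ and $PA_v\le1/v$. By \eqref{eq:vc}, its absolute value is at most $2\gamma H(t)^{-1/2}+\gamma^2/H(t)\le2.4x_t$.

Put $k_0=nH_n(t)$. At the $k$th largest observed time, $nH_n\ge k$. The second term is therefore at most $2.4\gamma n^{1/2}\sum_{k>k_0}k^{-3/2}\le4.8x_t$ in absolute value. Also, $|\log\hat S(t)+\hat\Gamma(t)|\le\sum_{k>k_0}k^{-2}\le1/k_0\le0.1x_t$. Adding the four bounds gives $|\log\{\hat\omega(t)/\omega(t)\}|\le10x_t\le1$. Every $s\le t$ is also admissible, so
\begin{equation}\label{eq:km}
|\hat\omega(s)-\omega(s)|\le18x_s\hat\omega(s),\qquad\tfrac13\le\hat\omega(s)/\omega(s)\le3\qquad(s\le t).
\end{equation}

\paragraph{Step 3: weighted averages.}
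For $A\in\mathcal A$, let $\phi=\I_A\,\omega(\tY\wedge t)$ and $\hat\phi=\I_A\,\hat\omega(\tY\wedge t)$. Since $\Pn\{1/H_n(\tY)\}\le\ell$, the Cauchy--Schwarz inequality and \eqref{eq:km} give
\[
|\Pn\hat\phi-\Pn\phi|\le18\gamma(\ell\,\Pn\hat\phi^2)^{1/2}.
\]
The sets $\{\phi>v\}$ belong to $\mathcal A$ because $\omega$ is monotone. Apply \eqref{eq:vc} to them, and then the Cauchy--Schwarz inequality with weight $\max(v,1)$:
\begin{align*}
|\Pn\phi-\E\phi|&\le\gamma\int_0^{\omega(t)}\{\Pn(\phi>v)\}^{1/2}dv+\gamma^2\omega(t)\\
&\le\gamma\{1+\log\omega(t)\}^{1/2}(\Pn\phi^2)^{1/2}+\gamma^2\omega(t).
\end{align*}
Here $\omega(t)\le1/H(t)\le n$. Using \eqref{eq:km} again,
\[
|\Pn\hat\phi-\E\phi|\le21\gamma(\ell\,\Pn\hat\phi^2)^{1/2}+3\gamma^2\hat\omega(t).
\]
Each of $LI_j$, $LI_k$ and $(U-L)I_k$ has the form $\phi$, and $\hat L^2+(\hat U-\hat L)^2=\hat U^2$. The errors in $\hat\pi_j$ and $\hat\pi_k$ add at most $2\gamma(\Pn\hat U^2)^{1/2}$. Since $21(1+\sqrt2)+2\le53$, the lemma follows. \qed

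\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Part (a) follows from \eqref{eq:bracket} and Lemma~\ref{lem}.

We first record two consequences of (C1). Let $M_n=(4\log n)^{1/a}$. For large $n$,
\begin{equation}\label{eq:tail}
\E\{\Lambda^4\I(\Lambda>M_n)\mid Z\}\le n^{-3}.
\end{equation}
Since $p(u\mid x,z)\le\int_{-\infty}^u|p'|$, we also have
\begin{equation}\label{eq:lip}
f(u)\le\E\{\Lambda\I(\eps\le u)\}\le M_nF(u)+n^{-3}.
\end{equation}
Thus $\log F$ is $2M_n$-Lipschitz on $\{F\ge n^{-3}\}$.

\paragraph{Step 1: a sufficient condition for rejection.}
Write $B_b=\E(U-L)$, $V_b=\E L^2$ and
\[
N_b(e,t;m)=B_b+(V_b/m)^{1/2}+\omega(t)/m,\qquad\Delta_b(e)=\max_{j,k}\{F_{b,j}(e)-F_{b,k}(e)\}.
\]
Work on $\Omega_n$, and let $t$ be admissible. By \eqref{eq:vc}, $\Pn A\le2PA+2\gamma^2$. Integrating this over the level sets of $L^2$ and $(U-L)^2$, and using \eqref{eq:km}, gives
\[
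\Pn\hat U^2\lesssim V_b+B_b\omega(t)+\gamma^2\omega(t)^2 .
\]
Because $\gamma^2\lesssim\ell/n$ and $\{B_b\omega(t)/m\}^{1/2}\le B_b+\omega(t)/m$, it follows that $\hat R\lesssim N_b(e,t;n/\ell^2)$. By Lemma~\ref{lem}, $b$ is rejected if $\Psi_{jk}>2\hat R$. So \eqref{eq:bracket} yields a constant $C_1$ such that
\begin{equation}\label{eq:reject}
\Delta_b(e)>C_1N_b(e,t;m)\ \text{for some}\ m\le n/\ell^2\quad\Longrightarrow\quad b\notin\CS .
\end{equation}

With a larger $C_1$, this holds for every $t$ with $\Gb(t)>0$. Indeed, if $t$ is not admissible, then $H(t)<121\gamma^2$. Let $t'=\sup\{s:H(s)\ge121\gamma^2\}$, which is finite for large $n$. By left continuity of $H$, $t'<t$ and $t'$ is admissible. Moreover,
\[
B_b(e,t')\le P(Y\ge t')=\lim_{s\downarrow t'}H(s)\omega(s)\le121\gamma^2\omega(t).
\]
The other two terms of $N_b$ increase with the horizon. Hence $N_b(e,t';m)\lesssim N_b(e,t;m)$ for $m\le n/\ell^2$.

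\paragraph{Step 2: the size of the signal.}
Let $m$ be a large integer, $M=M_m$ and $h=b-\beta$. Suppose that
\begin{equation}\label{eq:range}
C_2\rho_m^+\le\|h\|\le c_1M_m^{-4},
\end{equation}
where $C_2$ is a large constant and $c_1$ a small one. Choose $(e,t)$ at which the expression defining $\rho_m^+$ is at most $2\rho_m^+\le1$. Then $F(e)\ge1/m$. Put $w=\|h\|M$ and $e'=e-w$. By \eqref{eq:lip}, $F(e')\ge F(e)/2$.

On $\{\Lambda\le M\}$ we have $e'+b^\top X\le e+\beta^\top X$. Therefore $B_b(e',t)\le B(e,t)+m^{-3}$ and $V_b(e',t)\le V(e,t)+m^{-3}\omega(t)$, so that
\[
N_b(e',t;m)\le3N_\beta(e,t;m)\le6\rho_m^+F(e).
\]

Next, $F_{b,j}(e')-F(e')$ is the mean, in cell $j$, of $\int_{e'}^{e'+h^\top X}p(u\mid X,Z)\,du$. For any $s$,
\[
\left|\int_{e'}^{e'+s}p-s\,p(e')\right|\le|s|\int_{|u-e'|\le|s|}|p'| .
\]
By \eqref{eq:tail}, \eqref{eq:lip} and the independence of $\eps$ and $Z$,
\begin{align*}
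|F_{b,j}(e')-F(e')-h^\top g_j(e')|&\le\|h\|\{M^2P(|\eps-e'|\le w)+m^{-3}\}\\
&\le\|h\|(4M^4\|h\|+m^{-2})F(e).
\end{align*}
For small $c_1$ and large $m$, (C2) now gives $\Delta_b(e')\ge c_0\|h\|F(e)/4$. If $C_2>24C_1/c_0$ and $m\le n/\ell^2$, then $b$ is rejected by \eqref{eq:reject}.

\paragraph{Step 3: conclusion.}
Since $\rho_m^+(\log m)^K\to0$, the intervals \eqref{eq:range} for consecutive $m$ overlap from some $m_0$ on. Let $m_n=\lfloor n/\ell^2\rfloor$ and $r_0=c_1M_{m_0}^{-4}$. Every $b$ with $C_2\rho_{m_n}^+\le\|h\|\le r_0$ is then rejected. As $\rho_{m_n}^+\le(n/m_n)\rho_n^+$, part (b) follows.

For (c), note that $\E(LI_j)$ is continuous in $b$ under (C1), and $\E(UI_k)$ is upper semicontinuous. So $\Psi_{jk}$ is lower semicontinuous in $b$. By compactness, there are finitely many $(j,k,e,t)$ whose largest $\Psi_{jk}$ is bounded away from zero on the part of the set where $\|b-\beta\|\ge r_0$. On $\Omega_n$ these horizons are eventually admissible, and $\hat R\to0$ uniformly in $b$. Hence that part is rejected.

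Finally, if the cell means span and $b\ne\beta$, then $Y-b^\top X$ has different means in two cells. So $F_{b,j}(e)>F_{b,k}(e)$ for some $e,j,k$. If $\Gb>0$ everywhere, letting $t\to\infty$ in \eqref{eq:bracket} gives $\Psi_{jk}>0$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Write $b=b_n$, $h=b-\beta$, $\rho=\rho_n^-\wedge1$, $M=M_n$ and $w=\|h\|M$. We may assume that $h\ne0$ and that $n$ is large. Put $\zeta=10wM$. By the choice of $K$,
\begin{equation}\label{eq:zeta}
\zeta\log n/\rho\to0 .
\end{equation}
We modify $Y$ in three steps, leaving $(X,Z,C)$ unchanged. It suffices that each step changes the law of one observation by $o(1/n)$, either in squared Hellinger distance or in total variation.

If $n\rho^2<64$, simply replace $Y$ by $Y+h^\top X$. The new law lies in $\mathcal P(b)$, and the squared Hellinger distance is $\lesssim\|h\|^2\E\Lambda^4=o(1/n)$.

Otherwise, let $N\ge2$ be the largest integer with $2^{N+4}\le n\rho^2$, and define $e_j$ by $F(e_j)=2^{-j}$. By \eqref{eq:lip},
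\begin{equation}\label{eq:gap}
e_j-e_{j+1}\ge1/(3M)\ge w\qquad(1\le j\le N).
\end{equation}
Let $\lambda_j=\rho2^{-j-3}$. For $j\le N$ we have $n\lambda_j\ge2$ and $\{nF(e_{j+1})\}^{-1/2}\le\rho/2$. So \eqref{eq:rhominus} gives $B_*(e_{j+1},t)+1/\{n\Gb(t)\}\ge2\lambda_j$ for all $t$. Set $t_j=\sup\{t:\Gb(t)\ge1/(n\lambda_j)\}$. Since $\Gb$ is left continuous,
\begin{equation}\label{eq:tj}
B_j:=B_*(e_{j+1},t_j)\ge\lambda_j,\qquad P(C>t_j)\le1/(n\lambda_j).
\end{equation}

\paragraph{Step 1: changing the coefficient in the far lower tail.}
Let $\chi$ equal $1$ on $(-\infty,e_N]$, equal $0$ on $[e_{N-1},\infty)$, and be linear in between. Then $|\chi'|\le3M$. Put $s=h^\top X\,\I(\|X\|\le M)$ and $Y^\circ=Y+s\chi(\eps)$.

Fix $(x,z)$, and let $\psi_v(u)=u+vs\chi(u)$ for $0\le v\le1$. These maps have derivative in $[1/2,3/2]$ and fix every $u\ge e_{N-1}$. After a change of variables, the conditional squared Hellinger distance between $Y^\circ$ and $Y$ is $\int\{(p\circ\psi_1)^{1/2}(\psi_1')^{1/2}-p^{1/2}\}^2$. We have
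\[
|(\psi_1')^{1/2}-1|\le3wM,\qquad\sqrt p\circ\psi_1-\sqrt p=s\chi\int_0^1(\sqrt p)'\circ\psi_v\,dv .
\]
After averaging over $(X,Z)$, the squared distance is therefore
\[
\lesssim w^2\E\{(M^2+\Lambda^2)\I(\eps\le e_{N-1})\}\lesssim w^2(M^22^{-N}+n^{-3})\lesssim\frac{\zeta^2}{n\rho^2}=o(1/n).
\]

Call a function $R(u,x,z)$ \emph{negligible} if $\E\int|R(u,X,Z)|\,du=O(n^{-3})$. Below, $R$ denotes such a function and may change from line to line. By \eqref{eq:tail}, $|p'|\le Mp+R_0$ with $R_0\ge0$ negligible. The function $\int_{u-1}^{u+1}R_0$ is also negligible, so Gr\"onwall's inequality gives
\begin{equation}\label{eq:gron}
\sup_{|v-u|\le2w}|p(v\mid x,z)-p(u\mid x,z)|\le3wM\,p(u\mid x,z)+R .
\end{equation}

Let $p^\circ(u\mid x,z)$ be the density of the new residual $\eta=Y^\circ-b^\top X$. When $\|x\|\le M$, we have $\eta=\eps-s\{1-\chi(\eps)\}$. This map is the identity below $e_N$, moves points by at most $w$, and has derivative within $3wM$ of one. The set $\|x\|>M$ contributes a negligible term. Hence \eqref{eq:gron} implies
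\begin{equation}\label{eq:pcirc}
|p^\circ-p|\le\zeta p\,\I(u>e_N)+R,\qquad\tfrac12p(u-2w\mid x,z)\le p^\circ(u\mid x,z)+R .
\end{equation}

\paragraph{Step 2: moving unresolved subjects.}
Let $f_z$ be the density of $\eta$ given $Z=z$, and let $\bar f=f\{1+\zeta\I(u>e_N)\}$. Define the deficit $d_z$ by truncating $\bar f-f_z$ to the interval $[0,\,2\zeta f\I(u>e_N)]$. Averaging \eqref{eq:pcirc} over $X$ given $Z$ shows that
\begin{equation}\label{eq:deficit}
f_z+d_z=\bar f+R .
\end{equation}
Let $W_1=(e_1,\infty)$ and $W_j=(e_j,e_{j-1}]$ for $2\le j\le N$. Then $\int_{W_j}d_z\le m_j:=2\zeta2^{-j}$. By \eqref{eq:zeta},
\begin{equation}\label{eq:budget}
\sum_{j\le N}m_j/\lambda_j=16N\zeta/\rho\to0 .
\end{equation}

We fill the deficit in $W_j$ with subjects who are unresolved at $t_j$. They are chosen so that the residual distribution removed does not depend on $z$. Write $q_j=q_{e_{j+1},t_j}$ and $q_j^*(u)=\essinf_zq_j(u,z)$. With $0/0=0$, set
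\begin{align*}
k_j(u,x,z)&=\frac{m_j}{B_j}\,\frac{q_j^*(u)}{q_j(u,z)}\,\I(\beta^\top x+u\wedge e_{j+1}\ge t_j),\\
\nu_j(u,x,z)&=k_j(u-2w,x,z)\,p(u-2w\mid x,z).
\end{align*}
Then
\[
\E\{\nu_j(u,X,Z)\mid Z=z\}=(m_j/B_j)\,q_j^*(u-2w)f(u-2w)=:\bar\nu_j(u)
\]
is free of $z$ and has integral $m_j$. By \eqref{eq:tj} and \eqref{eq:budget}, $\sum_jk_j\le1/2$. So $\sum_j\nu_j\le p^\circ+R$ by \eqref{eq:pcirc}.

A subject with $(\eta,X,Z)=(u,x,z)$ and $\|x\|\le M$ receives label $j$ with probability $\nu_j/\max(p^\circ,\sum_i\nu_i)$. Each subject receives at most one label. The subdensity of subjects with label $j$ is at most $\nu_j$, and the shortfalls sum to a negligible function. A subject with label $j$ gets a new residual $\eta'$, drawn from the density
\[
m_j^{-1}\Big\{d_z\I_{W_j}+\Big(m_j-\int_{W_j}d_z\Big)2f\I_{W_1}\Big\},
\]
and the new outcome $b^\top X+\eta'$. Unlabeled subjects are unchanged. All randomization is independent of $C$.

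For a subject with label $j$, both $\beta^\top X+\eta-2w$ and $\beta^\top X+e_{j+1}$ are at least $t_j$. Also $|h^\top X|\le w$, and $\eta'>e_j\ge e_{j+1}+w$ by \eqref{eq:gap}. So the old and new outcomes both exceed $t_j$, and the observation changes only if $C>t_j$. By \eqref{eq:tj} and \eqref{eq:budget}, the probability of a change is at most $\sum_jm_j/(n\lambda_j)=o(1/n)$.

The density of the residual given $Z=z$ is now
\[
\tilde f_z=f_z-\sum_j\bar\nu_j+d_z+\Big(\sum_jm_j-\int d_z\Big)2f\I_{W_1}+R .
\]
By \eqref{eq:deficit}, we may replace $f_z+d_z$ by $\bar f$, and $\int d_z$ by $\int\bar f-1$, at negligible cost. Hence $\tilde f_z$ is a function free of $z$ plus a negligible term. With $\tilde f=\E\tilde f_Z$, it follows that $\E\int|\tilde f_Z-\tilde f|=O(n^{-3})$.

\paragraph{Step 3: exact independence.}
Keep a residual $u$ with probability $\min\{1,\tilde f(u)/\tilde f_z(u)\}$. Otherwise redraw it from the density proportional to $(\tilde f-\tilde f_z)_+$. A redraw has probability $O(n^{-3})$. The final residual has density $\tilde f$ given $Z$, and it has a density given $(X,Z)$. The resulting law $Q_n$ thus belongs to $\mathcal P(b)$. None of the three distance bounds requires $C$ to be hidden. \qed

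\section{Proof of Theorem \ref{thm:finite}}\label{app:finite}

\paragraph{Parts (b) and (c).}
Every $t$ with $\Gb(t)>0$ is at most $\tau$, and $V(e,t_0)\le F(e)/\Gb(t_0)$. Hence
\begin{align*}
\rho_n^-&\ge\inf_{e\le e_1}\left[\{nF(e)\}^{-1/2}+\{nF(e)\}^{-1}+B_*(e,\tau)/F(e)\right],\\
\rho_n^+&\lesssim\inf_{e\le e_1}\left[\{nF(e)\}^{-1/2}+\{nF(e)\}^{-1}+B(e,t_0)/F(e)\right].
\end{align*}
Taking $t_0=\tau$ proves (c).

For (b), condition \eqref{eq:kappa} and monotonicity in $e$ give $B_*(e,\tau)\gtrsim F(e)^k$ for every $k>\kappa$, and $B(e,t_0)\lesssim F(e)^k$ for every $0\le k<\kappa$. For $k>1$, the infimum of $(nu)^{-1/2}+(nu)^{-1}+u^{k-1}$ over $0<u\le1/2$ has order $n^{-(k-1)/(2k-1)}$. This order is reached at $u=n^{-1/(2k-1)}$. Let $k\to\kappa$, using $n^{-1/2}\le\rho_n^-\le\rho_n^+\lesssim1$ at the endpoints $\kappa=1$ and $\kappa=\infty$. This gives the exponent.

If $\kappa>1$, Theorem~\ref{thm:upper}(b) excludes each fixed $b\ne\beta$ within distance $r_0$, with probability tending to one. By Theorem~\ref{thm:upper}(a), no law in $\mathcal P(b)$ can then generate the observed distribution.

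\paragraph{Part (a), Step 1: the observed residuals.}
If $\beta=0$, then $B_*(e,\tau)=0$ for $e<\tau$, so that $\kappa=\infty$. Thus $\beta\ne0$. Let $b=(1+\theta)\beta$ with $0\le\theta\le1$, and rescale the residual as
\[
\eta(y)=\frac{y-b^\top X+\theta\tau}{1+\theta},\qquad\text{so that}\qquad\eta(\tau)=\tau-\beta^\top X .
\]
Given $Z=z$, the subdensity of $\eta(Y)$ on $\{Y<\tau\}$ is
\[
\varphi_\theta(u,z)=(1+\theta)\,\E\{p(u_\theta\mid X,Z)\I(u<\tau-\beta^\top X)\mid Z=z\},
\]
where $u_\theta=u-\theta(\tau-\beta^\top X-u)$.

We have $p(u_\theta)\le\int_{u_\theta-1}^{u_\theta}(p+|p'|)$. If $u<\tau-\beta^\top X$ and $u_\theta-1\le\eps\le u_\theta$, then $\eps\le u$ and $1+|u|\lesssim\Lambda$. By H\"older's inequality, for each $0<k<1$ and uniformly in $\theta$ and $z$,
\begin{equation}\label{eq:dom}
\varphi_\theta(u,z)\lesssim\frac{\E\{\Lambda^3\I(\eps\le u)\mid Z=z\}}{(1+|u|)^2}\lesssim\frac{F(u)^k}{(1+|u|)^2}.
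\end{equation}
Also,
\[
|\varphi_\theta(u,z)/(1+\theta)-\varphi_0(u,z)|\le\E\{\Lambda\I(u_\theta\le\eps\le u)\mid Z=z\}.
\]
For fixed $u$, this tends to zero uniformly in $z$ as $\theta\to0$. The reason is that $\eps$ is continuous and independent of $Z$, and $\Lambda$ has uniformly bounded conditional moments. By dominated convergence,
\begin{equation}\label{eq:L1}
\int\esssup_z|\varphi_\theta(u,z)-\varphi_0(u,z)|\,du\to0 .
\end{equation}

\paragraph{Step 2: there are enough unresolved subjects.}
Define
\begin{gather*}
\Phi_\theta(e,z)=\int_{-\infty}^e\varphi_\theta(u,z)\,du,\qquad\bar\Phi_\theta(e)=\int_{-\infty}^e\esssup_z\varphi_\theta(u,z)\,du,\\
D(e,z)=P(Y\ge\tau,\ \eta(\tau)\le e\mid Z=z)=\int q_{e,\tau}(u,z)\,dF(u).
\end{gather*}
We claim that, for small $\theta$ and all $e$,
\begin{equation}\label{eq:slack}
s_\theta(e):=\essinf_z\{\Phi_\theta(e,z)+D(e,z)\}-\bar\Phi_\theta(e)\ge\tfrac12B_*(e,\tau)>0 .
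\end{equation}
Take $k\in(\kappa,1)$ in \eqref{eq:dom}. Then $\bar\Phi_\theta(e)\lesssim F(e)^k=o\{B_*(e,\tau)\}$ as $e\to-\infty$. Since $D(e,z)\ge B_*(e,\tau)$, the claim holds for all $\theta\le1$ and all $e$ up to some $e_0$.

For $u\le e$, we have $\varphi_0(u,z)=f(u)\{1-q_{e,\tau}(u,z)\}$. Therefore
\[
\Phi_0(e,z)+D(e,z)-\bar\Phi_0(e)=\int_{-\infty}^e\essinf_{z'}q_{e,\tau}(u,z')\,dF(u)+\int_e^\infty q_{e,\tau}(u,z)\,dF(u),
\]
and so $s_0(e)\ge B_*(e,\tau)$. By \eqref{eq:L1}, $s_\theta\to s_0$ uniformly. As $B_*(e,\tau)\ge B_*(e_0,\tau)>0$ for $e\ge e_0$, the claim follows.

\paragraph{Step 3: completing the data.}
Fix such a $\theta$. The sum $\Phi_\theta(\cdot,z)+D(\cdot,z)$ is the conditional distribution function of $\eta(Y\wedge\tau)$. By (C1), it tends to one uniformly in $z$. So $s_*(e)=\inf_{e'\ge e}s_\theta(e')$ is positive and increases to $1-\bar\Phi_\theta(\infty)$. Hence
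\[
F^*(e)=\bar\Phi_\theta(e)+\frac1{1+\exp(-e)}\int_{e-1}^es_*(u)\,du
\]
is an absolutely continuous distribution function. For almost every $z$, the difference $F^*-\Phi_\theta(\cdot,z)$ is nondecreasing with total mass $P(Y\ge\tau\mid Z=z)$. By \eqref{eq:slack} and right continuity, it lies strictly below $D(\cdot,z)$ everywhere.

Quantile coupling given $Z$ therefore assigns to each subject with $Y\ge\tau$ a value $\eta'\ge\eta(\tau)$ whose subdistribution is $F^*-\Phi_\theta(\cdot,z)$. Equality can occur only at the countably many jumps of $D(\cdot,z)$, so it has probability zero. Let $\varrho$ be the first rational, in a fixed enumeration, strictly between $\eta(\tau)$ and $\eta'$. Redraw $\eta'$ from its conditional law given $(Z,\varrho)$ among these subjects. This preserves the subdistribution and the strict inequality, and gives $\eta'$ a density given $(X,Z)$.

For these subjects define $Y'$ by $\eta(Y')=\eta'$, and for the others set $Y'=Y$. Then $Y'$ has no atoms, and $\eta(Y')$ has distribution $F^*$ given $Z$. So the new law lies in $\mathcal P(b)$. Wherever $Y'\ne Y$, both exceed $\tau\ge C$ almost surely, and the observed data are unchanged. \qed

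\section{Proof of Theorem \ref{thm:normal}}\label{app:normal}

Let $l_n=(2\log n)^{1/2}$, $e=-\sigma xl_n$ and $t=\sigma_cyl_n$. Then $F(e)=n^{-x^2+o(1)}$, and $\Gb(t)=n^{-y^2+o(1)}$ if $\sigma_c>0$. Since $|\beta^\top X-S|$ is bounded by a constant $s_0$,
\[
P(S+\eps\wedge e\ge t+s_0)\le B_*(e,t)\le B(e,t)\le P(S+\eps\wedge e\ge t-s_0).
\]
For a closed convex set $E$ with nonempty interior, the normal large deviation principle gives $P\{(S,\eps)\in l_nE\}=n^{-\mathrm{dist}(0,E)^2+o(1)}$, with the Mahalanobis distance. Here
\[
E=\{S\ge\sigma_cy+\sigma x,\ S+\eps\ge\sigma_cy\}.
\]
By convex duality, the distance to $E$ is the largest of the distances to the half-planes $\{S+\lambda\eps\ge\sigma_cy+(1-\lambda)\sigma x\}$, $0\le\lambda\le1$. So $B$ and $B_*$ are both $n^{-\mathcal I(x,y)+o(1)}$. By monotonicity and the continuity of $\mathcal I$, this is unaffected by changes of $o(l_n)$ in $e$ and $t$.

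\paragraph{Lower bound on $\rho_n^-$.}
Take any sequence $(e,t)$ in \eqref{eq:rhominus}. If $F(e)\le1/n$ or $\Gb(t)\le1/n$, the expression is at least $1\ge n^{-r}$. Otherwise, along a subsequence, $e/l_n\to-\sigma x$ and $\max(t,0)/l_n\to\sigma_cy$ with $x,y\in[0,1]$. We take $y=0$ if $\sigma_c=0$. Up to factors $n^{o(1)}$, the three terms are then at least $n^{-(1-x^2)/2}$, $n^{x^2-\mathcal I(x,y)}$ and $n^{x^2+y^2-1}$. Thus $\rho_n^-\ge n^{-r+o(1)}$.

\paragraph{Upper bound on $\rho_n^+$.}
Let $(x,y)$ attain \eqref{eq:r}, with $y=0$ if $\sigma_c=0$. If $y=0$, use a fixed $t$ with $\Gb(t)>0$. Then $V\lesssim F$, and all terms of \eqref{eq:rhoplus} are at most $n^{-r+o(1)}$.

If $y>0$, it remains to show that $V(e,t)\le n^{1-2r-2x^2+o(1)}$. Suppose that $\mathcal J$ is continuous and
\[
P(\eps\le e,\ Y\ge\sigma_cul_n)\le n^{-\mathcal J(u)+o(1)}\qquad(0\le u\le y).
\]
Splitting the range of $Y$ at a fine grid of values of $u$ gives
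\[
V(e,t)\le n^{o(1)}\Big\{n^{-x^2}+\max_{0\le u\le y}n^{u^2-\mathcal J(u)}\Big\}.
\]
By the definition of $r$, both $x^2$ and $\mathcal I(x,y)-y^2$ are at least $2r+2x^2-1$. It therefore suffices to find such a $\mathcal J$ that is concave in $u^2$, with $\mathcal J(0)\ge x^2$ and $\mathcal J(y)\ge\mathcal I(x,y)$.

Write $S+\eps=k\eps+\eps'$, with $\eps'$ independent of $\eps$. If $k\ge0$, take
\[
\mathcal J(u)=x^2+(\sigma_cu+k\sigma x)^2/\Var(\eps').
\]
This function is concave in $u^2$. It is the squared distance to $\{\eps\le-\sigma x,\ S+\eps\ge\sigma_cu\}$, a set contained in $E$ when $u=y$. So all the requirements hold.

If $k<0$, then $v(\lambda)\ge v(1)+(1-\lambda)^2\sigma^2$. The Cauchy--Schwarz inequality gives
\[
\mathcal I(x,y)-x^2\le\sigma_c^2y^2/v(1)=\mathcal I(0,y).
\]
We may thus choose $x=0$, and $\mathcal J(u)=\sigma_c^2u^2/v(1)$ meets the requirements. This proves \eqref{eq:r}.

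\paragraph{Special cases.}
The value $r=1/2$ is attained exactly when $x=0$ and some $y$ has $y^2\le1/2$ and $\mathcal I(0,y)\ge1/2$. This gives (a).

If $\sigma_c=0$, then $\mathcal I(x,y)=\kappa x^2$. For $\kappa\ge1$ the maximum in \eqref{eq:r} is at $y=0$ and $x^2=1/(2\kappa-1)$, and for $\kappa<1$ it is zero. If $\Cov(S,S+\eps)\ge0$, then $v(\lambda)\ge(1-\lambda)^2\Var(S)$, with equality at $\lambda=0$. This gives (b).

Under finite follow-up, the estimates of $B$ and $B_*$ show that \eqref{eq:kappa} holds with $\kappa=\mathcal I(1,0)$. If $\Var(S)<\sigma^2$, the choice $\lambda=0$ shows that $\kappa>1$. If $\Var(S)>\sigma^2$, then $v(\lambda)^{1/2}\ge\Var(S)^{1/2}-\lambda\sigma>(1-\lambda)\sigma$ for all $\lambda\in[0,1]$, so $\kappa<1$. Part (c) now follows from Theorem~\ref{thm:finite}. \qed

\end{appendices}
\end{document}
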